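# EXPLICIT MATRICES WITH A NEARLY LINEAR NUMBER OF ROWS FOR THE GREEDY RECONSTRUCTION OF STRONGLY-DECAYING BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct, in deterministic polynomial time, sensing matrices on which block generalized orthogonal matching pursuit (BgOMP) works far beyond the quadratic bottleneck. Consider signals with $L$ blocks of length $d$, $N$ selections per iteration, a decay rate $\sigma>1$ and $0<\eta\le1$. Our matrix has at most $dNK(\rho/\eta)^2(\log L)^C$ rows, where $\rho=\sigma/(\sigma-1)$ and $C$ is absolute. On it, BgOMP selects a true block in every iteration, for every $\sigma$-strongly-decaying block $K$-sparse signal whose nonzero blocks have norm above $(2+\eta)\epsilon$, where $\epsilon$ bounds the $l_2$-norm of the noise. For matrices with orthonormal blocks, no decoder can identify the support with a constant below 2, or from fewer than $dK$ rows. With other parameters, the construction gives $dK(\log L)^C$ rows on which BgOMP with a suitable $N\le(\log L)^C$ reconstructs every block $K$-sparse signal, decaying or not, in $K$ iterations and with error at most $(\log L)^C\epsilon$. With $O_\alpha(dK^{1+\alpha}(\log L)^{20/\alpha})$ rows, $0<\alpha\le1$, both $N$ and the error constant depend only on $\alpha$. Finally, for $d=1$ and fixed $\sigma$, we give matrices on which OMP recovers all strongly-decaying $K$-sparse signals while basis pursuit fails at sparsity $O(\sqrt K)$. Under stable recovery, no larger gap is possible.

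**Key words** compressed sensing; strongly-decaying; block generalized OMP; explicit construction; expander graph

**2020 MR Subject Classification** 94A12; 41A46; 05C48

## 1 Introduction

The basic task of compressed sensing is to recover a sparse vector $x\in\mathbb R^n$ from

$$y=\Phi x+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$ and $m\ll n$. We take $n=Ld$, split $x$ into blocks $x[1],\dots,x[L]$ of length $d$, and split the columns of $\Phi$ into $\Phi[1],\dots,\Phi[L]$ in the same way. A vector is block $K$-sparse if at most $K$ of its blocks are nonzero. The block restricted isometry property (block-RIP) [1] is measured by the least $\delta_k$ such that

$$(1-\delta_k)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_k)\|z\|_2^2 \tag{1.2}$$

for all block $k$-sparse $z$.

We study the BgOMP algorithm [2]. It is block OMP (BOMP) when $N=1$, and ordinary OMP when $N=d=1$.

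---
**Algorithm 1** BgOMP

**Input:** $y$, $\Phi$, selection number $N$, noise bound $\epsilon$, iteration limit $t_0$.

**Initialize:** $t=0$, $\Lambda^0=\emptyset$, $x^0=0$, $r^0=y$.

**While** $\|r^t\|_2>\epsilon$ and $t<t_0$:

Step 1: Let $W_t$ consist of $N$ indices $j\notin\Lambda^t$ with the largest values of $\|\Phi[j]^Tr^t\|_2$. Ties are broken arbitrarily, and all remaining indices are taken if there are fewer than $N$.

Step 2: Put $\Lambda^{t+1}=\Lambda^t\cup W_t$.

Step 3: Let $x^{t+1}$ minimize $\|y-\Phi z\|_2$ over the vectors $z$ with block support in $\Lambda^{t+1}$.

Step 4: Put $r^{t+1}=y-\Phi x^{t+1}$ and increase $t$ by one.

**Output:** $\hat x=x^t$ and $\hat\Lambda=\Lambda^t$.

---

Let $S$ be the block support of $x$. The signal is *$\sigma$-strongly-decaying* if, when its nonzero block norms are listed in decreasing order, each is at least $\sigma$ times the next. The positions of the blocks are arbitrary. We work with a larger class, and call $x$ *$\rho$-decaying* if

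$$\sum_{i\in T}\|x[i]\|_2\le\rho\max_{i\in T}\|x[i]\|_2\qquad\text{for every nonempty }T\subset S. \tag{1.3}$$

Summing a geometric series shows that a $\sigma$-strongly-decaying signal is $\rho$-decaying with $\rho=\sigma/(\sigma-1)$.

Davenport and Wakin [3] proved that OMP recovers sufficiently decaying signals in $K$ steps when $\delta_{K+1}<1/3$. Wen et al. [4] obtained the constant $\sqrt2/2$ for BOMP, and Yang and Wang [5] treated BgOMP with bounded noise under $\delta_{NK+1}<\sqrt2/2$. Random matrices satisfy such conditions with a nearly linear number of rows. A signal-dependent analysis for Gaussian matrices is given in [6].

These results do not supply a specific matrix of that size on which the algorithm is sure to work. Take $d=1$. Coherence is easy to check, but Herzet, Drémeau and Soussen [7] showed that no coherence condition weaker than $\mu<1/K$ guarantees $K$-step recovery, however fast the signal decays. By the Welch bound [8], this condition needs order $K^2$ rows when $n\ge2m$. Explicit RIP matrices are not much smaller. DeVore's matrices [9] have about $K^2$ rows. Bourgain et al. [10] reached $K^{2-\varepsilon_0}$ rows for a tiny $\varepsilon_0$, with $n$ slightly above $m$. Recently Kümmerle and Mixon [11] reached $K^{3/2+o(1)}$ rows for a family with $n=m^{1+o(1)}$. Explicit matrices of nearly linear size are known for combinatorial decoders and for $l_1$-minimization [12–14], but those results do not cover OMP. When $n$ is a large power of $K$, we know of no earlier explicit matrix with $K^{2-\Omega(1)}$ rows on which OMP is proved to recover all strongly-decaying signals.

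We remove this bottleneck without changing the algorithm. Our results, for matrices with orthonormal blocks, are as follows.

1. There is an explicit matrix with at most $dNK(\rho/\eta)^2(\log L)^C$ rows on which BgOMP selects a true block in every iteration. This holds for all $\rho$-decaying block $K$-sparse signals whose nonzero blocks have norm above $(2+\eta)\epsilon$. Without the magnitude condition, every block is still estimated to within $(2+\eta)\epsilon$ (Theorem 3.5).
2. Every support decoder needs a constant of at least 2 and at least $dK$ rows (Theorem 3.6). For fixed $N,\sigma,\eta$, our number of rows is therefore optimal up to the logarithmic factor.
3. There is an explicit matrix with at most $dK(\log L)^C$ rows on which BgOMP, with a suitable polylogarithmic $N$, reconstructs *all* block $K$-sparse signals in $K$ iterations, with a polylogarithmic error constant. At the cost of a factor $K^\alpha$ and further logarithms in the number of rows, $N$ and the error constant depend only on $\alpha$ (Theorem 3.7).
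4. For $d=1$ and fixed $\sigma$, OMP can stably recover decaying signals at a sparsity quadratically larger than basis pursuit can. For a fixed noise threshold, this gap is the largest possible (Theorem 4.1).

The starting point is that decaying signals do not need the RIP. They need each block to be almost orthogonal to the *span* of any $NK$ other blocks. We obtain this property from a matrix of coherence about $(NK)^{-1/2}$ by appending a lightly weighted matrix built from expander graphs. The appended rows hardly change the correlations, but they prevent the least squares step from using large coefficients.

In Section 2 we fix notation and quote three constructions. Section 3 contains the main results, and Section 4 the comparison with basis pursuit. One lemma is proved in the Appendix.

## 2 Preliminaries

**Notations** Logarithms are to base 2, and $L\ge4$. The letter $C$ denotes absolute constants and $C_\alpha$ constants depending only on $\alpha$; both may change from line to line. We write $\|\cdot\|$ for the spectral norm, and

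$$\|z\|_{2,1}=\sum_i\|z[i]\|_2,\qquad\|z\|_{2,\infty}=\max_i\|z[i]\|_2 .$$

For $\Lambda\subset\{1,\dots,L\}$, the blocks indexed by $\Lambda$ form $z[\Lambda]$ and $\Phi[\Lambda]$. The orthogonal projection onto the range of $\Phi[\Lambda]$ is $P[\Lambda]$, and $P^\perp[\Lambda]=I-P[\Lambda]$. *Explicit* means computable by a deterministic algorithm in time polynomial in the dimensions of the object.

All sensing matrices in our statements have orthonormal blocks, that is, $\Phi[i]^T\Phi[i]=I_d$. We use three quantities:

$$\mu(\Phi)=\max_{i\ne j}\|\Phi[i]^T\Phi[j]\|,\qquad \theta_k(\Phi)=\max_{|\Lambda|\le k,\ j\notin\Lambda}\|P[\Lambda]\Phi[j]\|, \tag{2.1}$$

$$c_k(\Phi)=\min\{\|\Phi z\|_2^2:\ \|z\|_2=1,\ z\text{ block }k\text{-sparse}\}. \tag{2.2}$$

We call $\theta_k$ the *span coherence*. It is nondecreasing in $k$, and $\theta_1=\mu$. If $\theta_{k-1}<1$, then any $k$ blocks together have full column rank. For $d=1$, the number $(1-\theta_k^2)^{-1/2}$ is the $(1,k+1)$-unconditionality constant of Temlyakov [15].

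**Lemma 2.1** ([9, 16]) For $0<\tau\le1$ there is an integer $q\le4\tau^{-1}\log L$ and an explicit nonnegative $q^2\times L$ matrix with the following properties. Its columns are unit vectors with $q$ nonzero entries, and distinct columns have inner product at most $\tau$.

**Proof** Let $g=\lceil\log L\rceil$, and take a prime $q\in[g/\tau,2g/\tau]$. Choose $L$ distinct polynomials of degree less than $g$ over $\mathbb F_q$. As columns, use the normalized indicators of their graphs in $\mathbb F_q^2$. Two graphs share fewer than $g$ points. $\square$

In the next two lemmas, a bipartite graph has left vertices $1,\dots,L$, left degree $D$ and $M$ right vertices. The set of neighbors of $I$ is $\Gamma(I)$.

**Lemma 2.2** (Ta-Shma, Umans and Zuckerman [17]) For each power of two $s\le L$, there is an explicit graph with $D\le(\log L)^C$ and $M\ge sD/(C\log^3L)$ such that $|\Gamma(I)|\ge M/2$ whenever $|I|\ge s$.

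**Lemma 2.3** (Guruswami, Umans and Vadhan [18]) Fix $\alpha>0$. For $2\le s'\le L$, there is an explicit graph with $D\le C_\alpha(\log L)^{2+2/\alpha}$ and $M\le D^2(s')^{1+\alpha}$ such that $|\Gamma(I)|\ge D|I|/2$ whenever $|I|\le s'$.

Call a graph an *$(s,s',\gamma)$-expander* if every left vertex has exactly $D$ distinct neighbors and

$$|\Gamma(I)|\ge\gamma D|I|\qquad\text{whenever }s\le|I|\le s'.$$

Repeated edges can be removed by sending the $l$-th edge of each left vertex to the $l$-th copy of the right side. This multiplies $M$ by $D$ and does not decrease any $|\Gamma(I)|$. In Lemma 2.2, the conclusion itself forces $M\le2sD$. We therefore have explicit

$$(s,2s,(\log L)^{-C})\text{-expanders with }D\le(\log L)^C,\quad M\le2sD^2, \tag{2.3}$$

for powers of two $s\le L$, and explicit

$$(1,s',1/2)\text{-expanders with }D\le C_\alpha(\log L)^{2+2/\alpha},\quad M\le D^3(s')^{1+\alpha}. \tag{2.4}$$

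## 3 Main Results

We first build the matrix, then analyze the algorithm, and finally combine the two.

Take an $(s,s',\gamma)$-expander with $1\le s\le s'\le L$, and let $a_1,\dots,a_L$ be the columns given by Lemma 2.1 with parameter $\tau$. Define the $Mq^2\times L$ matrix $E$ by

$$Ez=D^{-1/2}(f_b)_{b=1}^M,\qquad f_b=\sum_{i:\,b\in\Gamma(i)}z_ia_i. \tag{3.1}$$

Its columns are nonnegative unit vectors with $Dq$ nonzero entries, and $\mu(E)\le\tau$. Placing an incoherent matrix at each right vertex is the Tanner-type construction of Guruswami, Lee and Razborov [14]; see also Indyk [19]. The use of one layer for each range of ranks goes back at least to [20].

**Lemma 3.1** Let $z\in\mathbb R^L$ be $k$-sparse, and let $z_1^*\ge z_2^*\ge\cdots$ be the absolute values of its entries. Then

$$\gamma\sum_{l=s}^{s'}(z_l^*)^2\le2\|Ez\|_2^2+2\tau\sqrt{k/s}\,\|z\|_2^2. \tag{3.2}$$

**Proof** For a right vertex $b$, let $u_b$ be the maximum and $\ell_b$ the sum of $|z_i|$ over the neighbors $i$ of $b$. Both are zero if $b$ has no neighbor. Pairing $f_b$ with $a_i$, for an index $i$ attaining the maximum, gives

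$$u_b\le\|f_b\|_2+\tau\ell_b .$$

Put $\lambda=z_s^*$, so that $\lambda\le\|z\|_2/\sqrt s$. Then $\min(u_b,\lambda)\le\|f_b\|_2+\min(\tau\ell_b,\lambda)$, and hence

$$\min(u_b,\lambda)^2\le2\|f_b\|_2^2+2\tau\lambda\ell_b.$$

Since $\sum_b\ell_b=D\|z\|_1\le D\sqrt k\|z\|_2$, we obtain

$$\sum_b\min(u_b,\lambda)^2\le2D\|Ez\|_2^2+2D\tau\sqrt{k/s}\,\|z\|_2^2. \tag{3.3}$$

For $0<h\le\lambda$, the set $I_h=\{i:|z_i|\ge h\}$ has at least $s$ elements. Thus $|\Gamma(I_h)|\ge\gamma D\min(|I_h|,s')$, and

$$\sum_b\min(u_b,\lambda)^2=\int_0^\lambda2h\,|\Gamma(I_h)|\,dh\ge\gamma D\sum_{l\le s'}\min(z_l^*,\lambda)^2\ge\gamma D\sum_{l=s}^{s'}(z_l^*)^2.$$

Together with (3.3), this proves (3.2). $\square$

The two families (2.3) and (2.4) lead to two *regimes*. Each is described by a number $c_0\le1$ and an overhead $\Omega(k)$:

**(a)** $c_0=(\log L)^{-C_1}$ and $\Omega(k)=(\log L)^{C_2}$, for suitable absolute constants $C_1,C_2$;

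**(b)** $c_0=\alpha/24$ and $\Omega(k)=C_\alpha k^\alpha(\log L)^{20/\alpha}$, for any fixed $\alpha\in(0,1]$.

**Lemma 3.2** Let $2\le k\le L$, and let $0<\xi\le w\le1/2$ be reciprocals of integers. In either regime there is an explicit nonnegative matrix $\Phi\in\mathbb R^{m\times Ld}$ with orthonormal blocks such that

$$\mu(\Phi)\le\xi,\qquad\theta_k(\Phi)^2\le4w,\qquad c_k(\Phi)\ge wc_0. \tag{3.4}$$

It has $m\le dk\xi^{-2}\Omega(k)$ rows and at most $\sqrt k\,\xi^{-1}\Omega(k)$ nonzero entries in each column.

**Proof** *Step 1: the graphs.* Put $Q=2$ in regime (a) and $Q=\lceil k^{\alpha/2}\rceil$ in regime (b). Let $R$ be the least positive integer with $Q^R\ge k$. For $0\le p<R$, put

$$s_p=Q^p,\qquad s_p'=\min(Q^{p+1},k).$$

The intervals $[s_p,s_p']$ cover $[1,k]$. For each $p$, take an $(s_p,s_p',\gamma)$-expander with parameters $D_p,M_p$. We take it from (2.3) in regime (a), and from (2.4) with $\alpha/2$ in place of $\alpha$ in regime (b).

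In regime (a) we have $R\le\lceil\log L\rceil$ and $\gamma=(\log L)^{-C}$. In regime (b) we have $R\le3/\alpha$ and $\gamma=1/2$. So, with $C_1$ large enough, both regimes satisfy

$$c_0\le\frac{\gamma}{4R}. \tag{3.5}$$

*Step 2: the appended rows.* Let $E_p$ be the matrix (3.1) for the $p$-th graph, with $\tau_p=\xi c_0\sqrt{s_p/k}$. Stack $E_0,\dots,E_{R-1}$ and divide by $\sqrt R$. The result $B$ has unit columns $b_j$, and $\mu(B)\le\xi$. Summing (3.2) over $p$ gives, for $k$-sparse $z$,

$$\gamma\|z\|_2^2\le2R\|Bz\|_2^2+2Rc_0\|z\|_2^2.$$

By (3.5),

$$\|Bz\|_2^2\ge c_0\|z\|_2^2. \tag{3.6}$$

*Step 3: the span coherence.* Let $A$, with columns $a_j$, be the matrix of Lemma 2.1 for $\tau=\xi\sqrt{c_0/k}$. Put

$$\Psi=\begin{pmatrix}\sqrt{1-w}\,A\\ \sqrt w\,B\end{pmatrix}. \tag{3.7}$$

Its columns $\psi_j$ are unit vectors, $\mu(\Psi)\le\xi$, and $c_k(\Psi)\ge wc_0$ by (3.6).

Let $z$ be supported on $\Lambda$, where $|\Lambda|\le k$, and let $j\notin\Lambda$. By (3.6) and $\xi\le w$,

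$$|\langle a_j,Az\rangle|\le\tau\|z\|_1\le\xi\sqrt{c_0}\,\|z\|_2\le w\|Bz\|_2.$$

Therefore

$$|\langle\psi_j,\Psi z\rangle|\le|\langle a_j,Az\rangle|+w|\langle b_j,Bz\rangle|\le2w\|Bz\|_2\le2\sqrt w\,\|\Psi z\|_2.$$

Taking the supremum over $z$ gives $\theta_k(\Psi)\le2\sqrt w$.

*Step 4: size and blocks.* The matrix $A$ has at most $16k\log^2L/(\xi^2c_0)$ rows. The matrix $E_p$ has at most

$$\frac{M_p}{s_p}\cdot\frac{16k\log^2L}{\xi^2c_0^2}$$

rows. In regime (a), $M_p/s_p\le2D_p^2$. In regime (b),

$$M_p/s_p\le D_p^3Qk^{\alpha/2}\le2D_p^3k^\alpha,\qquad D_p\le C_\alpha(\log L)^{2+4/\alpha}.$$

A column of $\Psi$ has at most $4(1+\sum_pD_p)\sqrt k\log L/(\xi c_0)$ nonzero entries. These estimates give the stated sizes for $d=1$.

For general $d$, put $\Phi[j]=\psi_j\otimes I_d$. The Gram matrix and the projections of $\Phi$ are those of $\Psi$ tensored with $I_d$. Hence $\mu$, $\theta_k$ and $c_k$ are unchanged. $\square$

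The next lemma follows the usual analysis through projected columns [3, 7]. The difference is that the projected inner products are bounded through $\theta_k$, so the sparsity no longer multiplies the coherence.

**Lemma 3.3** Put $\theta=\theta_{NK-1}(\Phi)$ and $\nu=\mu(\Phi)+\theta^2$. Suppose that $\rho\ge1$ and $2\rho\nu<1$, and put $\kappa=2/(1-2\rho\nu)$. Let $x$ be $\rho$-decaying and block $K$-sparse, and run BgOMP on (1.1) with $t_0=K$.

(i) Every block with $\|x[i]\|_2>\kappa\epsilon$ is selected, and $\|\hat x-x\|_{2,\infty}\le\kappa\epsilon$.

(ii) Suppose that every nonzero block has norm above $\kappa\epsilon$. Then every iteration selects a true block, the algorithm stops at the first $t$ with $S\subset\Lambda^t$, and $\|\Phi(\hat x-x)\|_2\le\epsilon$. If $N=1$, then $\hat\Lambda=S$.

**Proof** Let $|\Lambda|\le NK-1$ and $i,j\notin\Lambda$. We have

$$\Phi[j]^TP^\perp[\Lambda]\Phi[i]=\Phi[j]^T\Phi[i]-(P[\Lambda]\Phi[j])^T(P[\Lambda]\Phi[i]).$$

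It follows that

$$\Phi[i]^TP^\perp[\Lambda]\Phi[i]\succeq(1-\nu)I_d,\qquad\|\Phi[j]^TP^\perp[\Lambda]\Phi[i]\|\le\nu\quad(i\ne j). \tag{3.8}$$

Put $T_t=S\setminus\Lambda^t$. Let $\beta_t$ be the largest block norm of $x$ on $T_t$, with $\beta_t=0$ if $T_t$ is empty. The sequence $\beta_t$ is nonincreasing, and

$$r^t=P^\perp[\Lambda^t](\Phi[T_t]x[T_t]+v).$$

Suppose that $t<K$ and $\beta_t>\kappa\epsilon$, and let $i\in T_t$ attain $\beta_t$. By (1.3) and (3.8),

$$\|\Phi[i]^Tr^t\|_2\ge(1-\nu)\beta_t-\nu(\rho-1)\beta_t-\epsilon=(1-\rho\nu)\beta_t-\epsilon. \tag{3.9}$$

For every $j\notin S\cup\Lambda^t$, similarly,

$$\|\Phi[j]^Tr^t\|_2\le\rho\nu\beta_t+\epsilon. \tag{3.10}$$

Since $(1-2\rho\nu)\beta_t>2\epsilon$, the right side of (3.9) exceeds the right side of (3.10). In particular, $\|r^t\|_2>\epsilon$. So the algorithm continues, and the largest correlation belongs to a block of $T_t$.

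This can happen at most $|S|\le K$ times. Hence, at termination, all blocks indexed by $T=S\setminus\hat\Lambda$ have norm at most $\kappa\epsilon$. This proves the first claim of (i), and the error bound outside $\hat\Lambda$.

For $j\in\hat\Lambda$, put $\Lambda'=\hat\Lambda\setminus\{j\}$. The final residual is orthogonal to the range of $\Phi[\hat\Lambda]$, so

$$\Phi[j]^TP^\perp[\Lambda']\big(\Phi[j](x-\hat x)[j]+\Phi[T]x[T]+v\big)=0.$$

By (1.3) and (3.8),

$$(1-\nu)\|(x-\hat x)[j]\|_2\le\nu\rho\kappa\epsilon+\epsilon=\kappa\epsilon/2.$$

As $\nu<1/2$, this completes the proof of (i).

Under the assumption of (ii), we have $\beta_t>\kappa\epsilon$ as long as $T_t\ne\emptyset$. Once $T_t=\emptyset$, we have $r^t=P^\perp[\Lambda^t]v$. The algorithm then stops, and $\Phi(\hat x-x)=P[\hat\Lambda]v$. $\square$

For signals without decay, iteration counts of the form $\max\{K,CK/N\}$ are known under the two-sided RIP [21], following the work of Zhang [22] on OMP. One-sided hypotheses appear in [15], with an extra logarithmic factor, and in [23] for forward regression. Our matrices have no useful upper isometry constant, so we need the following version.

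**Lemma 3.4** Let $0<c\le1$, and let $t_0$ be an integer with

$$t_0\ge K\max\Big\{1,\frac{2^{17}}{c^2N}\Big\}. \tag{3.11}$$

Suppose that $(N-1)\mu(\Phi)\le1$ and $c_{K+Nt_0}(\Phi)\ge c$. Then, for every block $K$-sparse $x$, BgOMP applied to (1.1) returns $\hat x$ with $\|\hat x-x\|_2\le3\epsilon/\sqrt c$.

We prove Lemma 3.4 in the Appendix. We can now state the main theorem.

**Theorem 3.5** Let $K\ge2$, $NK\le L$, $\rho\ge1$ and $0<\eta\le1$. In either regime there is an explicit nonnegative matrix $\Phi$ with orthonormal blocks and

$$m\le31^2\,dNK\,(\rho/\eta)^2\,\Omega(NK) \tag{3.12}$$

rows that has the following property. For every $\rho$-decaying block $K$-sparse $x$ and every $v$ with $\|v\|_2\le\epsilon$, BgOMP with $t_0=K$ selects all blocks of norm above $(2+\eta)\epsilon$, and

$$\|\hat x-x\|_{2,\infty}\le(2+\eta)\epsilon. \tag{3.13}$$

If moreover

$$\min_{i\in S}\|x[i]\|_2>(2+\eta)\epsilon, \tag{3.14}$$

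then every iteration selects a true block, the algorithm stops as soon as all true blocks have been selected, and

$$\|\hat x-x\|_2\le6\sqrt{\frac{\rho}{\eta c_0}}\;\epsilon. \tag{3.15}$$

For $N=1$, under (3.14), it returns exactly the support $S$ after $|S|$ iterations.

In particular, all of this holds for $\sigma$-strongly-decaying signals with $\rho=\sigma/(\sigma-1)$. In regime (a), $m\le dNK(\rho/\eta)^2(\log L)^C$. In regime (b), the constant in (3.15) does not depend on $K,L,N$ or $d$.

**Proof** Apply Lemma 3.2 with $k=NK$ and $\xi=w=1/\lceil30\rho/\eta\rceil$. Then $1/w\le31\rho/\eta$, which gives (3.12).

By (3.4), $\nu\le5w$, so $2\rho\nu\le\eta/3$. Hence

$$\kappa\le\frac{2}{1-\eta/3}\le2+\eta.$$

Lemma 3.3 now gives every assertion except (3.15). Under (3.14), the vector $\hat x-x$ is supported on $\hat\Lambda$, which has at most $NK$ elements. Therefore

$$wc_0\|\hat x-x\|_2^2\le\|\Phi(\hat x-x)\|_2^2\le\epsilon^2,$$

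and (3.15) follows. $\square$

The next theorem shows that a bound on the span coherence is necessary for every method. We say that $\Phi$ *admits threshold $\kappa$*, for given $K$, $\sigma>1$ and $\epsilon>0$, if some decoder does the following. It returns $S$ from $\Phi x+v$ whenever $\|v\|_2\le\epsilon$ and $x$ is a $\sigma$-strongly-decaying block $K$-sparse signal whose nonzero blocks have norm above $\kappa\epsilon$.

**Theorem 3.6** Let $2\le K\le L$ and $\kappa>0$. If $\Phi$ has orthonormal blocks and admits threshold $\kappa$, then

$$\kappa\sqrt{1-\theta_{K-1}(\Phi)^2}\ge2. \tag{3.16}$$

In particular, $\kappa\ge2$ and $m\ge dK$. If $\kappa=2+\eta$ and $4\rho\sqrt\eta<1$, where $\rho=\sigma/(\sigma-1)$, then BOMP itself achieves the threshold $2/(1-4\rho\sqrt\eta)$ on $\Phi$.

**Proof** Write $\theta=\theta_{K-1}(\Phi)$. Choose $\Lambda$ with $|\Lambda|=K-1$, an index $j\notin\Lambda$ and a unit vector $u\in\mathbb R^d$ such that $\|P[\Lambda]\Phi[j]u\|_2=\theta$. Choose $h$ supported on $\Lambda$ with $\Phi h=P[\Lambda]\Phi[j]u$.

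Fix $a>\kappa\epsilon$. Let $g$ be supported on $\Lambda$, with block norms $Y(2\sigma)^l$ for $1\le l\le K-1$. Let $x$ be $g$ with $au$ placed in block $j$, and let $x'=g+ah$. For large $Y$, both signals are $\sigma$-strongly-decaying, and all their nonzero blocks have norm above $\kappa\epsilon$. Their supports differ, and

$$\|\Phi x-\Phi x'\|_2=a\sqrt{1-\theta^2}.$$

If this distance were at most $2\epsilon$, the midpoint of $\Phi x$ and $\Phi x'$ would be an admissible observation of both signals. Thus $a\sqrt{1-\theta^2}>2\epsilon$. Letting $a$ decrease to $\kappa\epsilon$ proves (3.16). Since $\theta<1$, any $K$ blocks have full column rank, so $m\ge dK$.

If $\kappa=2+\eta$, then $\theta^2\le1-(1+\eta/2)^{-2}\le\eta$. As $\mu\le\theta$ and $\eta<1$, we get $\nu\le2\sqrt\eta$. The last claim follows from Lemma 3.3 with $N=1$. $\square$

We now drop the assumption of decay.

**Theorem 3.7** Let $K\le L$. In either regime, put $N_0=\lceil2^{19}/c_0^2\rceil$. There is an explicit nonnegative matrix $\Phi$ with orthonormal blocks and

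$$m\le3\,dK\,N_0^3\,\Omega(3KN_0)$$

rows that has the following property. For every $1\le N\le N_0$, every block $K$-sparse $x$ and every $v$ with $\|v\|_2\le\epsilon$, BgOMP with $t_0=\lceil KN_0/N\rceil$ returns $\hat x$ with

$$\|\hat x-x\|_2\le5\epsilon/\sqrt{c_0}.$$

Thus $K$ iterations suffice for $N=N_0$, and $N_0K$ iterations suffice for BOMP.

In regime (a), $m\le dK(\log L)^C$, and both $N_0$ and the error constant are at most $(\log L)^C$. In regime (b),

$$m\le C_\alpha dK^{1+\alpha}(\log L)^{20/\alpha},\qquad N_0\le C\alpha^{-2},\qquad\|\hat x-x\|_2\le25\epsilon/\sqrt\alpha .$$

**Proof** Apply Lemma 3.2 with $w=1/2$, $\xi=1/N_0$ and $k=\min(L,3KN_0)$. Put $c=c_0/2$. Then $(N-1)\mu(\Phi)\le1$ and $K+Nt_0\le3KN_0$, so $c_{K+Nt_0}(\Phi)\ge c$. Since $N_0\ge2^{17}/c^2$ and $N\le N_0$, condition (3.11) holds. Lemma 3.4 gives the result. $\square$

**Remark 3.8** One matrix can serve both purposes. Take

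$$w=1/\lceil30\rho/\eta\rceil,\qquad N_0=\lceil2^{17}/(wc_0)^2\rceil,\qquad\xi=1/N_0,\qquad k=\min(L,3KN_0).$$

Then, for every $N\le N_0$, the recovery conclusions of Theorem 3.5 hold. Arbitrary block $K$-sparse signals are also reconstructed, in $\lceil KN_0/N\rceil$ iterations and with error at most $3\epsilon/\sqrt{wc_0}$.

**Remark 3.9** These results do not come from an explicit RIP matrix. Take $d=1$, fix $N,\rho,\eta$, and work in regime (a). The matrix of Theorem 3.5 has at most $\zeta=\sqrt K(\log L)^{O(1)}$ nonzero entries in each column, so each column has an entry of size at least $\zeta^{-1/2}$. If $L\ge Km$, then $K$ of these entries lie in one row. The indicator vector of the corresponding columns shows that $1+\delta_K\ge K/\zeta$. For $L=K^3$, this tends to infinity with $K$.

**Remark 3.10** The exponent of $\log L$ and the constants are large, and we make no claim about performance at practical sizes. We do not know whether $O(K\log L)$ explicit rows suffice for $d=N=1$ and fixed $\rho,\eta$. We also do not claim that the factor $\rho^2$ in (3.12) is optimal.

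## 4 Comparison with Basis Pursuit

In this section $d=N=1$. Basis pursuit minimizes $\|z\|_1$ subject to $\Phi z=\Phi x$. Its success depends only on the support and signs of $x$, so it gains nothing from decay. OMP has been observed to do better on decaying signals [7, 22]. The next theorem determines the order of the largest possible advantage.

**Theorem 4.1** (i) Let $\rho\ge1$, $K\ge4\lceil30\rho\rceil$ and $L\ge4K$. There are an explicit matrix $\Phi$, with unit columns and at most $K\rho^2(\log L)^C$ rows, and a set $S_0$ with $|S_0|\le12\sqrt{\rho K}$, such that the following hold.

- OMP finds the support in $|S|$ iterations, for every $\rho$-decaying $K$-sparse signal whose nonzero entries exceed $3\epsilon$ in magnitude.
- Basis pursuit fails, even without noise, for every signal that is positive on $S_0$ and zero elsewhere.

(ii) Let $2\le K\le L$. If a matrix with unit columns admits threshold $\kappa$ for some $\sigma>1$, then basis pursuit recovers every signal with at most $\sqrt{K-1}/\kappa$ nonzero entries from noiseless data.

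**Proof** (i) Put $u=\lceil30\rho\rceil$ and $s=\lceil2\sqrt{uK}\rceil$. Then $4u\le s\le K$ and $s\le12\sqrt{\rho K}$.

Let $h\in\mathbb R^{s+2K}$ equal $1$ on $S_0=\{1,\dots,s\}$ and $-s/(4K)$ elsewhere. Put $\Pi=I-hh^T/\|h\|_2^2$. Let $F$ have the columns $\Pi e_i/\|\Pi e_i\|_2$, where $e_i$ are the coordinate vectors. Since $|h_i|\le1$ and $\|h\|_2^2\ge s$, we have

$$\|\Pi e_i\|_2^2\ge1-\frac1s,\qquad\mu(F)\le\frac1{s-1}\le\frac1u.$$

Let $|\Lambda|\le K$ and $j\notin\Lambda$. At least $K$ of the last $2K$ indices lie outside $\Lambda$, so

$$\sum_{i\notin\Lambda}h_i^2\ge\frac{s^2}{16K}\ge\frac u4 .$$

The squared distance from $\Pi e_j$ to the span of $\{\Pi e_i\}_{i\in\Lambda}$ equals the squared distance from $e_j$ to the span of $h$ and $\{e_i\}_{i\in\Lambda}$. This is

$$1-\frac{h_j^2}{\sum_{i\notin\Lambda}h_i^2}\ge1-\frac4u.$$

Normalizing $\Pi e_j$ can only increase the distance. Hence $\theta_K(F)^2\le4/u$.

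Let $\Phi$ be the block diagonal sum of $F$ and the matrix of Lemma 3.2 with $L-s-2K\ge K$ columns, taken in regime (a) with $k=K$ and $\xi=w=1/u$. The two summands have orthogonal ranges. So $\mu(\Phi)\le1/u$ and $\theta_K(\Phi)^2\le4/u$, and Lemma 3.3 applies with $\kappa\le3$.

The vector $z$ with entries $z_i=h_i\|\Pi e_i\|_2$, extended by zeros, lies in the kernel of $\Phi$. It satisfies

$$\sum_{i\in S_0}z_i\ge s\sqrt{1-1/s}>\frac s2\ge\sum_{i\notin S_0}|z_i|.$$

If $x$ is positive on $S_0$ and zero elsewhere, then $\|x-\lambda z\|_1<\|x\|_1$ for small $\lambda>0$. Thus $x$ is not a minimizer.

(ii) We use Maurey's empirical method [8]. Let $\phi_i$ be the columns, let $z$ be in the kernel, and suppose that $z_j\ne0$. Put $a=\|z\|_1-|z_j|$, which is positive.

Consider the random vector that equals $-a\,\mathrm{sign}(z_i)\phi_i$ with probability $|z_i|/a$, for $i\ne j$. Its mean is $z_j\phi_j$. The average of $K-1$ independent copies has mean squared error at most $a^2/(K-1)$. So $z_j\phi_j$ is within $a/\sqrt{K-1}$ of the span of at most $K-1$ other columns.

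By (3.16), this distance is at least $2|z_j|/\kappa$. Therefore every nonzero kernel vector satisfies

$$\|z\|_\infty<\frac{\kappa\|z\|_1}{2\sqrt{K-1}}.$$

Any set of at most $\sqrt{K-1}/\kappa$ indices thus carries less than half of $\|z\|_1$. This is the null space property, which implies exact recovery by basis pursuit [8]. $\square$

## Appendix Proof of Lemma 3.4

Write $e_t=\|r^t\|_2$ and $T_t=S\setminus\Lambda^t$. It suffices to show that the final residual has norm at most $2\epsilon$. Indeed, then $\|\Phi(\hat x-x)\|_2\le3\epsilon$, and $\hat x-x$ is block $(K+Nt_0)$-sparse.

Suppose the contrary. Then the algorithm performs $t_0$ iterations, and

$$e_0\ge e_1\ge\dots\ge e_{t_0}>2\epsilon .$$

In particular $T_{t_0}\ne\emptyset$, so every $W_t$ has exactly $N$ elements. We group the iterations by the size of the residual and show that there are too few of them.

*Step 1: phases.* We have $r^t=\Phi(x-x^t)+v$, and $x-x^t$ agrees with $x$ on $T_t$. Hence

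$$\|x[T_t]\|_2\le\frac{e_t+\epsilon}{\sqrt c}\le\frac{3e_t}{2\sqrt c}. \tag{A.1}$$

Put $F_t=S\cap W_t$ for $t<t_0$, and $F_{t_0}=T_{t_0}$. These sets partition $S$. For $p\in\mathbb Z$, *phase $p$* is the set of $t\in\{0,\dots,t_0\}$ with $2^{-p-1}<e_t\le2^{-p}$. It consists of consecutive integers. Let $m_p$ be its size, and put

$$n_p=\sum_{t\text{ in phase }p}|F_t|,\qquad h_p=\sum_{q\ge p}2^{p-q}n_q.$$

Then

$$\sum_pm_p=t_0+1,\qquad\sum_pn_p\le K,\qquad\sum_ph_p\le2K. \tag{A.2}$$

Apply (A.1) at the first time of phase $q$. It shows that the $n_q$ blocks assigned to this phase have joint $l_2$-norm at most $3\cdot2^{-q}/(2\sqrt c)$. For $t$ in phase $p$, every block of $T_t$ is assigned to a phase $q\ge p$. Two applications of the Cauchy–Schwarz inequality give

$$\ell_t^2:=\|x[T_t]\|_{2,1}^2\le\frac9{4c}\Big(\sum_{q\ge p}2^{-q}\sqrt{n_q}\Big)^2\le\frac9{2c}\,4^{-p}h_p. \tag{A.3}$$

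*Step 2: the length of a phase.* Let $t<t_0$ lie in phase $p$, and put $g_t=\|\Phi[W_t]^Tr^t\|_2$. The coherence assumption gives $\|\Phi[W_t]\|^2\le1+(N-1)\mu\le2$. Therefore

$$e_t^2-e_{t+1}^2\ge\|P[W_t]r^t\|_2^2\ge g_t^2/2. \tag{A.4}$$

By the selection rule, every block in $T_t\setminus W_t$ has correlation at most $g_t/\sqrt N$ with $r^t$. Also,

$$e_t^2=\langle r^t,y\rangle=\langle r^t,\Phi[T_t]x[T_t]\rangle+\langle r^t,v\rangle,$$

and the last term is at most $e_t^2/2$. Thus

$$\frac{e_t^2}2\le g_t\Big(\|x[F_t]\|_2+\frac{\ell_t}{\sqrt N}\Big). \tag{A.5}$$

Squaring, and using (A.1) and (A.3), we find

$$e_t^4\le\frac{18}{c}\,4^{-p}\Big(1+\frac{2h_p}N\Big)g_t^2.$$

With (A.4), this gives

$$e_{t+1}^{-2}-e_t^{-2}\ge\frac{g_t^2}{2e_t^4}\ge\frac{c\,4^p}{36(1+2h_p/N)}.$$

During phase $p$, the quantity $e_t^{-2}$ stays in $[4^p,4^{p+1})$. Hence

$$m_p\le1+\frac{108}c\Big(1+\frac{2h_p}N\Big)\le\frac{109}c\Big(1+\frac{2h_p}N\Big). \tag{A.6}$$

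Put $H=cN/144$ and $n_*=111/c$. Suppose that $F_t=\emptyset$ for some $t$ in phase $p$. Then $t<t_0$, and (A.4) gives $g_t\le\sqrt2\,e_t$. By (A.5),

$$\ell_t^2\ge\frac{Ne_t^2}8\ge\frac{N4^{-p}}{32},$$

so $h_p\ge H$ by (A.3). Consequently, if $h_p<H$, then every time in phase $p$ contributes at least one block to $n_p$.

Combining this with (A.6) and $2H/N\le1/72$, we obtain

$$m_p\le\min(n_p,n_*)\quad\text{if }h_p<H,\qquad m_p\le\frac{n_*h_p}H\quad\text{if }h_p\ge H. \tag{A.7}$$

*Step 3: summation.* Put $J=4n_*/H$, so that $J\le2^{16}/(c^2N)$.

If $J>1$, then (A.2) and (A.7) give

$$t_0+1\le K+\frac{2Kn_*}H=K+\frac{JK}2\le2JK\le\frac{2^{17}K}{c^2N}.$$

This contradicts (3.11).

If $J\le1$, put $n_q'=\max(n_q-n_*,0)$. Then

$$h_p\le2n_*+\sum_{q\ge p}2^{p-q}n_q'.$$

When $h_p\ge H$, we have $2n_*\le H/2\le h_p/2$, and therefore $h_p\le2\sum_{q\ge p}2^{p-q}n_q'$. By (A.7), the phases with $h_p\ge H$ have total size at most

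$$\frac{4n_*}H\sum_qn_q'\le\sum_qn_q'.$$

Adding the other phases, we get

$$t_0+1\le\sum_p\min(n_p,n_*)+\sum_qn_q'=\sum_pn_p\le K.$$

This again contradicts (3.11), and the lemma is proved. $\square$
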